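# Entropy-Regularized Mean-Field Games as Limits of Finite-Player Games with Average-Reward Criterion: Uniqueness under Symmetry and an Exact Folk Theorem without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a minorization condition and at high temperature, an entropy-regularized mean-field game with average reward has a unique equilibrium, which can be learned by a contraction. We ask whether this equilibrium describes the exact stationary Markov equilibria of the game with $N$ players. The answer depends on symmetry. If the minorizing measure has full support and the temperature exceeds an explicit threshold, then for every $N$ there is exactly one symmetric equilibrium. Its population, policy and payoff converge to the mean-field ones at rate $N^{-1/2}$. For memoryless dynamics and policies that depend on the population alone, we find the exact critical temperature, which is strictly above the contraction threshold. Without symmetry no temperature suffices. For memoryless dynamics we characterize all limits of exact Markov equilibria: outside one degenerate case, a law on feasible population distributions is such a limit if and only if its welfare is at least the minmax value. In particular, the social optimum is a limit.

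**MSC2020 subject classification:** 91A16, 91A15, 90C40, 91A20

## 1. Introduction

A mean-field game (MFG) replaces a game among many interchangeable players by a control problem for one agent and a consistency condition [12, 14]. The replacement can be justified in two directions. One can show that the mean-field policy is an approximate equilibrium of the finite game. One can also show that the equilibria of the finite game approach the mean-field equilibrium. Only the second statement makes the mean-field equilibrium a prediction.

We study the second direction for the model of Akbaş, Saldı, Anahtarci and Kariksiz [2]: finite states and actions, long-run average reward, and an entropy bonus with temperature $\delta$. They prove that the mean-field operator contracts at high temperature and learn its fixed point from a simulator. They leave the finite-population game aside. We determine when their equilibrium is its limit, and what the limits are when it is not.

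### 1.1 Background and related work

**The convergence problem.** On a finite horizon, closed-loop equilibria converge to mean-field equilibria, through the master equation [4] or, in a weak sense, by compactness [13]. Under an ergodic criterion, convergence holds when each player observes only her own state [9, 14]. Approximate equilibria of the finite game are constructed in [6, 18]. Cardaliaguet and Rainer [5] showed that approximate equilibria in strategies with unbounded memory can have many limits. They left open the case of Markov strategies, that is, the convergence of the ergodic Nash system. Cohen and Zell [6, Remark 4.6] record the same question for finite state spaces. The recent preprint [20] returns to the problem for diffusions and contains linear-quadratic equilibria in which one player is singled out.

**Repeated games with imperfect monitoring.** Several of our ideas come from this literature.

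- Bounding symmetric equilibria by examining the best continuation value goes back to [1, 17].
- Providing incentives through rare events is due to Mirrlees [16].
- Moving continuation values along tangent hyperplanes, and letting a player best respond when her value is extreme, is the method of Fudenberg, Levine and Maskin [10].

Sugaya and Wolitzky [19] compare individual and collective incentives in large populations, with unrestricted memory. Folk theorems with bounded recall are proved in [11, 15]. In those theorems the length of recall may grow. Here it is a single period, with neither calendar time nor public randomization.

### 1.2 The gap addressed by this paper

A player moves the empirical distribution by $O(1/N)$. Under the average-reward criterion that effect may persist for an arbitrarily long time, so it can change her incentives at order one. The contraction of [2] does not see this effect. To control it, we need an estimate that assumes no regularity of the equilibrium. To exploit it, we must solve the Nash system exactly at each of the $|S|^N$ configurations. Entropy regularization makes best responses unique, so no indifference is available for this purpose. To our knowledge, neither has been done for this model.

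### 1.3 Main results and contributions

1. *Uniqueness and convergence under symmetry.* For the general model of [2] with a minorizing measure of full support, we give a temperature above which the symmetric Markov equilibrium is unique for every $N$ and converges at rate $N^{-1/2}$ (Theorem 3.1). No monotonicity or differentiability is required.

2. *An exact critical temperature.* Suppose that the next state depends only on the action, with total-variation sensitivity $\kappa$, and that the reward is $L$-Lipschitz in the population. The mean-field operator contracts for $\delta>\kappa^2L$. Convergence of equilibria whose policies depend only on the population is guaranteed exactly when $\delta\ge2\kappa L$ (Theorem 4.1).

3. *All limits of exact Markov equilibria.* For the same dynamics and any temperature, we characterize the limit laws of the population and the limit payoffs when symmetry is not imposed (Theorem 5.1).

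The second and third results are proved only for these memoryless dynamics. All results are in discrete time, so they address the discrete-time counterpart of the question in [5, 6].

### 1.4 Organization

Section 2 introduces the finite game. Sections 3, 4 and 5 prove the three results. Section 6 treats a routing example and Section 7 concludes. The proofs for Section 2 are in Appendix A.

**Notation.** We write $\mathrm{sp}(u)=\max u-\min u$, $\mathrm{lse}(u)=\delta\log\sum_ae^{u(a)/\delta}$ and $\sigma(u)=\nabla\mathrm{lse}(u)$. Entropy is denoted by $H$, and the relative entropy of Bernoulli laws by $\mathrm{kl}$. The function $\mathrm{lse}$ is monotone and commutes with adding constants. By [2, Lemma 3.12],
$$\|\sigma(u)-\sigma(u')\|_1\le \mathrm{sp}(u-u')/(2\delta).\tag{1.1}$$

## 2. The Finite-Player Game and Its Nash System

### 2.1 Model and assumptions

Let $S$ and $A$ be finite, with $|S|\ge2$. The kernel $P(\cdot\mid s,a,m)$ and the reward $r(s,a,m)$ depend on a distribution $m$ on $S$.

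**Assumption 2.1.** For all arguments,
$$\|P(\cdot\mid s,a,m)-P(\cdot\mid s',a',m')\|_1\le K\big(\mathbf 1_{s\ne s'}+2\cdot\mathbf 1_{a\ne a'}+\|m-m'\|_1\big),$$
$$|r(s,a,m)-r(s',a',m')|\le L\big(\mathbf 1_{s\ne s'}+\mathbf 1_{a\ne a'}+\|m-m'\|_1\big).$$

**Assumption 2.2.** There is a measure $\nu$ of mass $\varepsilon\in(0,1)$ with $P(\cdot\mid s,a,m)\ge\nu$ for all $s,a,m$, and $\nu_0:=\min_s\nu(s)>0$.

These are the assumptions of [2], with $\nu_0>0$ added. For action distributions $\pi,\pi'$, [2, Proposition 4.8] gives
$$\Big\|\sum_a\pi(a)P(\cdot\mid s,a,m)-\sum_a\pi'(a)P(\cdot\mid s,a,m')\Big\|_1\le K\big(\|\pi-\pi'\|_1+\|m-m'\|_1\big).\tag{2.1}$$

Suppose that $K<\varepsilon$ and
$$\delta>\delta^\star:=\frac{KL(\varepsilon+K)}{\varepsilon^2(\varepsilon-K)}.$$
Then the mean-field equilibrium $(\pi^*,m^*)$ exists and is unique [2, Corollary 4.16]. Its payoff $\rho^*$ and bias $v^*$ satisfy
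$$\rho^*+v^*(s)=\mathrm{lse}\,Q^*(s,\cdot),\qquad Q^*(s,a)=r(s,a,m^*)+\sum_yP(y\mid s,a,m^*)v^*(y).$$
Moreover $\pi^*(s)=\sigma(Q^*(s,\cdot))$, and $m^*$ is invariant under $\pi^*$ at population $m^*$.

### 2.2 Markov equilibria

Let $N\ge2$. A configuration $x\in S^N$ has empirical distribution $m_x$. A Markov policy of player $i$ assigns an action distribution $\pi_i(x)$ to every $x$. Players choose actions and move independently, player $i$ according to $P(\cdot\mid x_i,a_i,m_x)$. Her payoff is the long-run average of $r(x_i,a_i,m_x)+\delta H(\pi_i(x))$.

A *Markov equilibrium* is a profile of Markov policies from which no player can profitably deviate. It is *symmetric* if $\pi_i(x)=\pi(x_i,m_x)$ for a single function $\pi$. We write $X$ for a configuration drawn from the invariant law of the profile, and $Y$ for the next configuration.

**Lemma 2.3 (Nash system).** *A profile is a Markov equilibrium with payoffs $(\rho_i)$ if and only if there are functions $V_i$ such that, for all $i$ and $x$,*
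$$\rho_i+V_i(x)=\mathrm{lse}\,Q_i(x,\cdot),\qquad \pi_i(x)=\sigma(Q_i(x,\cdot)),\tag{2.2}$$
*where*
$$Q_i(x,a)=r(x_i,a,m_x)+\mathbb E[V_i(Y)\mid x,\ a_i=a]$$
*and the other players follow their policies. History-dependent deviations are then unprofitable as well. For a symmetric equilibrium the $\rho_i$ coincide, and one can take $V_i(x)=V(x_i,m_x)$.*

We use repeatedly the following consequence of the Cauchy–Schwarz inequality. If the coordinates of $Y$ are independent and their laws average to $\bar p$, then
$$\mathbb E\|m_Y-\bar p\|_1\le\eta_N:=\sqrt{|S|/N}.\tag{2.3}$$
Changing one coordinate changes $m_Y$ by at most $2/N\le\eta_N$.

### 2.3 Memoryless games

We call the game *memoryless* if
$$P(\cdot\mid s,a,m)=P_a,\qquad r(s,a,m)=f(s,m)+c(a),$$
where the $P_a$ have positive entries and are not all equal, and $f$ is Lipschitz in $m$. The state is then a noisy record of the last action. Here $\nu_0=\min_{a,s}P_a(s)$.

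Let $\Pi$ be the convex hull of the $P_a$ and $\Pi^\circ$ its relative interior. Let $T$ be the span of the differences $P_a-P_{a'}$, and $\mathrm{pr}$ the orthogonal projection onto $T$. Note that $\mathrm{pr}$ annihilates constants. Write $f(m)=f(\cdot,m)$, and define
$$\Lambda(\psi)=\mathrm{lse}\big(c(a)+\langle P_a,\psi\rangle\big)_{a\in A},\qquad C(p)=\min\Big\{-\langle\pi,c\rangle-\delta H(\pi):\sum_a\pi(a)P_a=p\Big\}.$$

**Lemma 2.4 (Duality).** *The function $C$ is continuous and strictly convex on $\Pi$. We have $\Lambda(\psi)=\max_{p\in\Pi}\{\langle p,\psi\rangle-C(p)\}$, with unique maximizer $\nabla\Lambda(\psi)\in\Pi^\circ$. There is a continuous map $\nabla C:\Pi^\circ\to T$ such that $\nabla\Lambda(\psi)=p$ if and only if $\mathrm{pr}\,\psi=\nabla C(p)$.*

Substitute $V_i(x)=f(x_i,m_x)+W_i(x)$ in (2.2). The Markov equilibria then correspond exactly to next-state laws $p_i(x)$ and functions $W_i$ with
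$$p_i(x)=\nabla\Lambda(\psi_i^x),\qquad \rho_i+W_i(x)=\Lambda(\psi_i^x),\qquad \psi_i^x(s)=\mathbb E[f(s,m_Y)+W_i(Y)\mid Y_i=s],\tag{2.4}$$
where $Y\sim\bigotimes_jp_j(x)$. The mean-field operator of a memoryless game is $m\mapsto\nabla\Lambda(f(m))$.

## 3. Symmetric Equilibria at High Temperature

**Theorem 3.1 (Uniqueness and convergence).** *Let Assumptions 2.1 and 2.2 hold, with $\gamma:=\varepsilon-K>0$ and*
$$\delta\ge\frac{6L}{\nu_0^2\gamma^2}.$$
*For every $N\ge2$ there is exactly one symmetric Markov equilibrium. Its payoff $\rho^N$ and stationary configuration $X$ satisfy*
$$\mathbb E\|m_X-m^*\|_1\le\frac{12\eta_N}{\gamma},\qquad \mathbb E\max_i\|\pi_i(X)-\pi^*(X_i)\|_1\le11\eta_N,\qquad|\rho^N-\rho^*|\le\frac{42L\eta_N}{\gamma}.$$

The hypothesis implies $\delta>\delta^\star$. Put $\alpha=L/\varepsilon$ and $\beta=6L/\gamma$. Since $\nu_0\le1/2$,
$$\beta/\delta\le\nu_0^2\gamma\le\gamma/4.\tag{3.1}$$
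We first construct a Lipschitz equilibrium, then compare every symmetric equilibrium with it, and finally pass to the limit.

### 3.1 A Lipschitz equilibrium

Let $d(x,x')$ be the fraction of coordinates in which $x$ and $x'$ differ. Then $\|m_x-m_{x'}\|_1\le2d(x,x')$.

**Lemma 3.2.** *The system (2.2) has a symmetric solution $(\rho^\circ,V^\circ,\pi^\circ)$ with*
$$|V_i^\circ(x)-V_i^\circ(x')|\le\alpha\mathbf 1_{x_i\ne x_i'}+\beta\, d(x,x').\tag{3.2}$$

*Proof.* Fix a configuration $x^0$. Consider the symmetric pairs $(V,\pi)$ that satisfy (3.2), $V_1(x^0)=0$, and
$$\|\pi_i(x)-\pi_i(x')\|_1\le\gamma\, d(x,x')\quad\text{whenever }x_i=x_i'.$$
They form a nonempty compact convex set. Given such a pair, form $Q$ as in Lemma 2.3 and set
$$V_i^+(x)=\mathrm{lse}\,Q_i(x,\cdot)-\mathrm{lse}\,Q_1(x^0,\cdot),\qquad \pi_i^+(x)=\sigma(Q_i(x,\cdot)).$$
This map is continuous and preserves symmetry. We show that it preserves the two Lipschitz bounds.

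Write $d=d(x,x')$. Let player $i$ play $a$ at both $x$ and $x'$, and couple the next configurations maximally in each coordinate. The probability that $Y_j\ne Y_j'$ is bounded as follows.

- If $x_j\ne x_j'$, it is at most $1-\varepsilon$, by minorization.
- If $x_j=x_j'$ and $j\ne i$, it is at most $K(1+\gamma/2)d$, by (2.1).
- If $j=i$ and $x_i=x_i'$, it is at most $Kd$.

Hence $\mathbb E\,d(Y,Y')\le(1-\gamma/2)d$. Using $K\alpha\le L$ and $\beta\gamma/2=3L$, we obtain
$$|Q_i(x,a)-Q_i(x',a)|\le\big(L+(1-\varepsilon)\alpha\big)\mathbf 1_{x_i\ne x_i'}+\big(2L+K\alpha+\beta-3L\big)d\le\alpha\mathbf 1_{x_i\ne x_i'}+\beta d.$$
So $V^+$ satisfies (3.2). By (1.1) and (3.1), $\pi^+$ satisfies the policy bound. Brouwer's theorem gives a fixed point, which solves (2.2). $\square$

### 3.2 A comparison principle

**Lemma 3.3.** *Every symmetric Markov equilibrium equals $\pi^\circ$.*

*Proof.* Let $(\rho,V,\pi)$ be a symmetric solution. Choose $\varsigma\in\{\pm1\}$ with $\varsigma(\rho-\rho^\circ)\ge0$. Let $(i,x)$ maximize $\varsigma(V_i-V_i^\circ)(x)$, with maximum $M$. The deficits
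$$D_j(y)=M-\varsigma(V_j-V_j^\circ)(y)$$
are nonnegative. By symmetry, $D_j(y)=D(y_j,m_y)$ for a single function $D$.

Put $\Delta=\max_j\|\pi_j(x)-\pi_j^\circ(x)\|_1$. Let $d_j(a)=\mathbb E[D_j(Y)\mid x,\ a_j=a]$, with the other players following $\pi$. Then
$$\varsigma(Q_j-Q_j^\circ)(x,a)=M-d_j(a)+e_j(a),\qquad |e_j(a)|\le\beta K\Delta/2.\tag{3.3}$$
Here $e_j$ accounts for replacing $\pi^\circ$ by $\pi$ in the expectation of $V_j^\circ$. Its bound follows from (2.1), (3.2) and a coordinatewise coupling.

By (2.2) and the monotonicity of $\mathrm{lse}$,
$$M\le\varsigma(\rho-\rho^\circ)+M\le\max_a\varsigma(Q_i-Q_i^\circ)(x,a).$$
Hence some action $a_0$ satisfies $d_i(a_0)\le\beta K\Delta/2$.

We transfer this bound to all players and actions. For $j\ne i$, let $\Gamma(s,s')$ be the expectation of $D(s,m_Y)$ when coordinates $i,j$ are set to $s,s'$ and the remaining players follow $\pi$. Exchanging the two coordinates does not change $m_Y$. So $d_i(a)$ and $d_j(a)$ are both averages of $\Gamma$, with all weights at least $\nu_0^2$. Since $\Gamma\ge0$, for every player $j$ and action $a$,
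$$0\le d_j(a)\le\nu_0^{-2}d_i(a_0)\le\frac{\beta K\Delta}{2\nu_0^2}.$$

By (3.3), $\mathrm{sp}\,(Q_j-Q_j^\circ)(x,\cdot)\le\beta K\Delta/\nu_0^2$. Then (1.1) and (3.1) give $\Delta\le K\gamma\Delta/2$, so $\Delta=0$ and $d_i(a_0)=0$. Every configuration has positive probability at the next step, so $D_i\equiv0$. Thus every $x$ is a maximizer, and the argument gives $\pi(x)=\pi^\circ(x)$ for all $x$. $\square$

### 3.3 Convergence to the mean-field equilibrium

*Proof of Theorem 3.1.* Existence and uniqueness are Lemmas 3.2 and 3.3. We drop the superscript $\circ$ and write $\eta=\eta_N$. Define
$$e(x)=\|m_x-m^*\|_1,\qquad \Delta(x)=\max_i\|\pi_i(x)-\pi^*(x_i)\|_1,\qquad b(x)=\|\bar p(x)-m^*\|_1,$$
where $\bar p(x)$ is the average next-state law at $x$. By (2.1), minorization and the invariance of $m^*$,
$$b\le(1-\gamma)e+K\Delta.\tag{3.4}$$

*Step 1 (averaging out the population).* Let $Z^s$ have first coordinate $s$ and the other coordinates independent with law $m^*$. Then $\mathbb E\,e(Z^s)\le2\eta$. Put $\psi(s)=\mathbb E V_1(Z^s)$. Permuting the other players and using (3.2), we get
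$$|V_i(x)-\psi(x_i)|\le\tfrac\beta2\big(e(x)+2\eta\big),\qquad \mathrm{sp}(\psi)\le\alpha+\beta/N\le4L/\gamma.$$
Let $\bar Q(s,a)=r(s,a,m^*)+\sum_yP(y\mid s,a,m^*)\psi(y)$. We have $\mathbb E[e(Y)\mid x,\ a_i=a]\le b(x)+2\eta$ and $L+K\,\mathrm{sp}(\psi)/2\le\beta/2$. Therefore
$$|Q_i(x,a)-\bar Q(x_i,a)|\le\tfrac\beta2\big(e(x)+b(x)+4\eta\big).\tag{3.5}$$

Put $w=\mathrm{sp}(\psi-v^*)$. By (1.1), (3.4) and (3.5),
$$\Delta\le\frac{\beta}{2\delta}(2e+\Delta+4\eta)+\frac{w}{2\delta}.$$
Rearranging and using (3.1),
$$\Delta\le\gamma e/2+\eta+w/\delta.\tag{3.6}$$

*Step 2 (bias and payoff).* Average (2.2) over $x=Z^s$ and apply (3.4)–(3.6). This gives
$$|\rho^N+\psi(s)-\mathrm{lse}\,\bar Q(s,\cdot)|\le E:=5\beta\eta+\frac{\beta w}{2\delta}.$$
Subtract the mean-field equation. By minorization, the function $s\mapsto\mathrm{lse}\,\bar Q(s,\cdot)-\mathrm{lse}\,Q^*(s,\cdot)$ has span at most $(1-\varepsilon)w$. So $\varepsilon w\le2E$, and (3.1) yields $w/\delta\le4\eta$ and $E\le7\beta\eta$. Evaluating the same difference of equations at a maximizer and a minimizer of $\psi-v^*$ gives $|\rho^N-\rho^*|\le E$.

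*Step 3 (population and policy).* Now (3.6) reads $\Delta\le\gamma e/2+5\eta$. By stationarity, (2.3) and (3.4),
$$\mathbb E\,e(X)\le\mathbb E\,b(X)+\eta\le(1-\gamma/2)\,\mathbb E\,e(X)+6\eta.$$
Hence $\mathbb E\,e(X)\le12\eta/\gamma$ and $\mathbb E\Delta(X)\le11\eta$. $\square$

In this regime the policy learned in [2] therefore approximates the exact symmetric equilibrium policy of the finite game, up to the learning error and $O(N^{-1/2})$.

## 4. The Critical Temperature for Memoryless Games

Theorem 3.1 asks for a higher temperature than the contraction does. We now show that some increase is necessary. A profile is a *population feedback* if $\pi_i(x)=\pi(m_x)$ for all $i$. Such profiles are symmetric.

Fix $\kappa\in(0,1)$ and $L>0$. Let $\mathcal M(\kappa,L)$ be the class of memoryless games with
$$\|P_a-P_{a'}\|_1\le2\kappa,\qquad \|f(m)-f(m')\|_\infty\le L\|m-m'\|_1.$$
By (1.1), their mean-field operators are $\kappa^2L/\delta$-Lipschitz.

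**Theorem 4.1 (Exact threshold).**

1. *If $\delta\ge2\kappa L$, every game in $\mathcal M(\kappa,L)$ has exactly one population-feedback equilibrium for each $N$, and $m_X\to m^*$ in probability.*
2. *If $\delta<2\kappa L$, there is a game in $\mathcal M(\kappa,L)$ with a constant mean-field operator and the following property. For some $\epsilon_0>0$ and all large $N$, it has population-feedback equilibria with $\mathbb P(\|m_X-m^*\|_1\ge\epsilon_0)\to1$.*

*Proof of part 1.* Let $F(\pi)(a)=c(a)+\mathbb E f(Y_i,m_Y)$ when player $i$ plays $a$ and all others play $\pi$. By coupling,
$$\|F(\pi)-F(\pi')\|_\infty\le(1-1/N)\,\kappa L\,\|\pi-\pi'\|_1.$$
Brouwer's theorem gives $\pi^\circ=\sigma(F(\pi^\circ))$. The constant policy $\pi^\circ$ is an equilibrium with payoff $\rho^\circ=\mathrm{lse}\,F(\pi^\circ)$.

Take any population-feedback equilibrium, with payoff $\rho$. In (2.4), $\psi_i^x$ depends only on $m_x$, so $W_i(x)=W(m_x)$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma(\rho-\rho^\circ)\ge0$, and let $m$ maximize $\varsigma W$. Put
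$$\pi=\pi(m),\qquad b=\|F(\pi)-F(\pi^\circ)\|_\infty,\qquad d(a)=\varsigma\,\mathbb E[W(m)-W(m_Y)\mid a_i=a]\ge0.$$
Then $\rho$ and $\pi$ are the log-sum-exp and the softmax of
$$F(\pi)-\varsigma d=F(\pi^\circ)+\varsigma(b-t),\qquad\text{for some }t\ge d.$$
With $\Xi=\sum_a\pi^\circ(a)e^{-\varsigma t(a)/\delta}$, this means
$$\pi=\pi^\circ e^{-\varsigma t/\delta}/\Xi,\qquad 0\le\varsigma(\rho-\rho^\circ)=b-\delta|\log\Xi|.$$

If $\varsigma=1$, then $\pi^\circ\ge\Xi\pi$. If $\varsigma=-1$, then $\pi\ge\pi^\circ/\Xi$. In both cases $\|\pi-\pi^\circ\|_1\le2|\log\Xi|$. Consequently
$$\delta|\log\Xi|\le b\le(1-1/N)\,\delta|\log\Xi|.$$
So $\Xi=1$, $t=d=0$ and $\pi=\pi^\circ$. By full support $W$ is constant, so every $m$ is a maximizer and the equilibrium is $\pi^\circ$.

Its next-state law satisfies $p=\nabla\Lambda(f(p)+o(1))$. The mean-field operator is a contraction, so $p\to m^*$. $\square$

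*Proof of part 2.* Let $S=\{0,1\}$, $c=0$ and $f(s,m)=-2Lm(1)$. There are $k$ actions. One of them leads to state $1$ with probability $p_0+\kappa$, and the others with probability $p_0$. Since $\delta<2\kappa L$, we can choose $\omega=1/k$ so small that
$$2\kappa L\omega+\delta\log(1-\omega)>0.\tag{4.1}$$

Identify a law on $S$ with its mass at $1$. The mean-field operator is constant, equal to $p^*=p_0+\kappa\omega$, and
$$C(p)=\delta\,\mathrm{kl}\big((p-p_0)/\kappa\,\|\,\omega\big)-\delta\log k.$$
Put $u(p)=-2Lp-C(p)$ and $\varphi=-C'$. Then $\varphi>0$ on $(p_0,p^*)$ and $\varphi(p^*)=0$.

*Step 1 (two-phase profiles).* Fix $\tau\in(p_0,p^*)$ and $n=\lceil\tau N\rceil$. Let all players use the next-state law $p_-<\tau$ when fewer than $n$ players are in state $1$, and $p_+>\tau$ otherwise. Take $W_i=W$ in the first case and $W_i=0$ in the second. Let $B\sim\mathrm{Bin}(N,p)$ under $\mathbb P_p$, and $b(p)=\mathbb P(\mathrm{Bin}(N-1,p)=n-1)$. The system (2.4) becomes
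$$\varphi(p_\pm)-2L/N=Wb(p_\pm),\qquad W\big[\mathbb P_{p_-}(B\ge n)+\mathbb P_{p_+}(B<n)\big]=u(p_-)-u(p_+).$$

Locally uniformly in $p\neq\tau$, we have $N^{-1}\log b(p)\to-\mathrm{kl}(\tau\|p)$. Successive binomial terms in each tail are asymptotically geometric, so the ratio of the tail to $b(p)$ tends to $p(1-p)/|p-\tau|$.

Eliminate $W$, and apply $N^{-1}\log$ to the equation that equates its two values. We obtain two continuous equations in $(p_-,p_+)$. On compact subsets of $(p_0,\tau)\times(\tau,p^*)$ they converge uniformly to
$$\mathrm{kl}(\tau\|p_-)-\mathrm{kl}(\tau\|p_+)=0,\qquad R:=\sum_{\pm}\frac{\varphi(p_\pm)\,p_\pm(1-p_\pm)}{|p_\pm-\tau|}-u(p_-)+u(p_+)=0.\tag{4.2}$$

*Step 2 (a sign change).* Choose $\tau\in(2p_0,p^*)$ with $\mathrm{kl}(\tau\|2p_0)=\mathrm{kl}(\tau\|p^*)$. As $p_0\to0$, $\tau$ has order $1/\log(1/p_0)$ and $\varphi(2p_0)=O(\log(1/p_0))$. So $R(2p_0,p^*)$ tends to the negative of the quantity in (4.1). Fix $p_0$ with $R(2p_0,p^*)<0$.

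For $y\in(\tau,p^*]$, let $\ell(y)\in[2p_0,\tau)$ solve $\mathrm{kl}(\tau\|\ell(y))=\mathrm{kl}(\tau\|y)$. Then $R(\ell(y),y)\to+\infty$ as $y\downarrow\tau$. So there are $\tau<y_1<y_2<p^*$ at which $R(\ell(y),y)$ is positive and negative, respectively.

Parametrize $(p_-,p_+)=(\ell(y)+s,y)$, with $y\in[y_1,y_2]$ and $|s|\le s_0$ for a small $s_0>0$. The first function in (4.2) has strictly opposite signs on the sides $s=\pm s_0$. The second has strictly opposite signs on the sides $y=y_1,y_2$. The same holds for the finite-$N$ equations when $N$ is large, so the Poincaré–Miranda theorem gives a solution. Both $p_\pm$ are at most $y_2<p^*$, and (2.3) completes the proof. $\square$

**Remark 4.2.** The game in part 2 satisfies Assumptions 2.1 and 2.2 with $K=\kappa$ and $\varepsilon=1-\kappa$. For $\kappa=0.1$ we have $\delta^\star<0.155L$. Thus for $0.155L<\delta<0.2L$ all hypotheses of [2] hold, and yet some symmetric equilibria stay away from $m^*$.

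## 5. All Limits of Exact Markov Equilibria

Fix a memoryless game and any $\delta>0$. Define the welfare of $m\in\Pi$, the social optimum and the minmax value by
$$U(m)=\langle m,f(m)\rangle-C(m),\qquad \overline\rho=\max_{\Pi}U,\qquad\underline\rho=\min_{m\in\Pi}\Lambda(f(m)).$$
We have $U(m)\le\Lambda(f(m))$, with equality exactly at mean-field equilibria. Hence $\min U\le\underline\rho\le\overline\rho$.

**Theorem 5.1 (Exact folk theorem).** *Suppose that $\underline\rho<\overline\rho$.*

1. *Along any sequence of Markov equilibria with $N\to\infty$, every weak limit $\mu$ of the laws of $m_X$ is supported on $\Pi$ and satisfies $\int U\,d\mu\ge\underline\rho$. Every limit of the per-capita payoffs lies in $[\underline\rho,\overline\rho]$.*
2. *Let $\mu$ be any probability measure on $\Pi$ with $\int U\,d\mu\ge\underline\rho$. For all large $N$ there are Markov equilibria such that the law of $m_X$ converges to $\mu$ and $\max_i|\rho_i^N-\int U\,d\mu|\to0$.*

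*In particular, the set of limit per-capita payoffs is exactly $[\underline\rho,\overline\rho]$.*

The condition $\underline\rho<\overline\rho$ is mild. It holds at every temperature if $f(s,m)=f_0(s)+g(m)$ with $g$ linear and nonconstant on $\Pi$, because $m^*=\nabla\Lambda(f_0)$ lies in $\Pi^\circ$ and so does not minimize $g$. In that case the mean-field operator is constant. By continuity, the condition survives a small strictly monotone congestion term.

*Proof of part 1.* Let $\bar p(x)\in\Pi$ be the average of the laws $p_i(x)$. By (2.3) and stationarity, $m_X$ and $\bar p(X)$ have the same limit laws. Convexity of $C$ gives
$$N^{-1}\sum_i\rho_i\le\mathbb E\,U(\bar p(X))+o(1).$$
Any player can deviate to the next-state law $\nabla\Lambda(f(\bar p(x)))$ at each $x$. By (2.3), her action reward and entropy plus her expected next state reward then equal $\Lambda(f(\bar p(x)))+o(1)$, uniformly in $x$. So $\rho_i\ge\underline\rho-o(1)$. $\square$

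For part 2, we let the configuration store the phase of a finite automaton. Groups of players encode the phase through small differences in their policies. The phase changes only on exponentially rare events, and each player affects the probability of those events by a factor of order one.

### 5.1 Schemes

Consider $G$ groups, a finite set $Z$ of phases, and laws $p_g^z\in\Pi^\circ$. Put
$$m^z=\frac1G\sum_gp_g^z,\qquad u_g^z=\langle p_g^z,f(m^z)\rangle-C(p_g^z).$$
A *tax* is a vector $t_g^z\in\mathbb R^S$ with $\nabla\Lambda(f(m^z)+t_g^z)=p_g^z$ and $\langle p_g^z,t_g^z\rangle=0$. Taxes exist by Lemma 2.4.

**Definition 5.2.** A *scheme* consists of these data, irreducible jump rates $q(z,z')\ge0$, values $v_g^z$, a payoff $\rho$, and constants $\zeta,\theta>0$ with $5\theta^2<\min\{\zeta^2/8,\nu_0\}$. For all $g$ and $z$ we require:

- **(S1)** $\sum_{z'}q(z,z')(v_g^{z'}-v_g^z)=\rho-u_g^z$;
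- **(S2)** $G^{-1}\sum_{g'}\|p_{g'}^z-p_{g'}^{z'}\|_1^2\ge\zeta^2$ for all $z'\ne z$;
- **(S3)** $\|t_g^z\|_\infty<\theta a_g^z$, where $a_g^z=\sum_{z'}q(z,z')|v_g^{z'}-v_g^z|$.

Let $\varpi$ be the invariant law of $q$. The *population law* of the scheme is the law of $m^z$ when $z\sim\varpi$.

Condition (S1) is the Poisson equation for the values. Condition (S2) makes the phases distinguishable. Condition (S3) says that the values fluctuate enough to provide the taxes through weak statistical evidence.

### 5.2 From a scheme to exact equilibria

**Proposition 5.3.** *Given a scheme, there are Markov equilibria for all large $N$ such that $\max_i|\rho_i^N-\rho|\to0$ and the law of $m_X$ converges to the population law of the scheme.*

*Proof.*

*Step 1 (channels).* For each $z$ we construct finitely many *channels* $\ell$. Each has a destination $z_\ell\neq z$, a rate $q_\ell>0$, and tilts $\theta_{\ell g}\in\mathbb R^S$ with $\langle p_g^z,\theta_{\ell g}\rangle=0$.

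Start with one channel for each $z'\ne z$ with $q(z,z')>0$. Give it rate $q(z,z')$ and tilts $\mathrm{sign}(v_g^{z'}-v_g^z)\,t_g^z/a_g^z$. By (S3), the tilts have supremum norm below $\theta$, and each group $g$ has a destination $z'(g)$ with $v_g^{z'(g)}\ne v_g^z$.

Let $e_1,\dots,e_D$ be an orthonormal basis of $T$. Split every channel into $2GD$ channels of equal rate, indexed by $(g,k,\pm)$. If the destination is $z'(g)$, add $\pm\lambda_0(e_k-\langle p_g^z,e_k\rangle\mathbf 1)$ to the tilt of group $g$. Otherwise leave the tilts unchanged. For small $\lambda_0>0$ all tilts have norm at most $2\theta$. The rates to each destination still sum to $q(z,z')$, and
$$\sum_\ell q_\ell\,\theta_{\ell g}\,(v_g^{z_\ell}-v_g^z)=t_g^z.\tag{5.1}$$

*Step 2 (a nondegenerate limit system).* Introduce unknowns $\xi_g^z\in T$, $\hat v_g^z$ and $\hat\rho_g$, with $\hat v^{z_0}=v^{z_0}$ fixed at one phase $z_0$. For a channel of $z$, put
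$$q_\ell(\xi)=q_\ell\exp\sum_g\langle\theta_{\ell g},\xi_g^z\rangle.$$
Consider the square system, indexed by $(g,z)$,
$$\mathrm{pr}\Big[\sum_\ell q_\ell(\xi)\,\theta_{\ell g}\,(\hat v_g^{z_\ell}-\hat v_g^z)-t_g^z\Big]=0,\qquad\sum_\ell q_\ell(\xi)(\hat v_g^{z_\ell}-\hat v_g^z)+u_g^z-\hat\rho_g=0.\tag{5.2}$$
By (5.1) and (S1), $(\xi,\hat v,\hat\rho)=(0,v,\rho)$ is a solution. Its Jacobian there has the block form
$$\begin{pmatrix}B_0+\lambda_0^2B_1&B_2\\B_3&B_4\end{pmatrix},$$
where no $B_k$ depends on $\lambda_0$, because terms linear in $\lambda_0$ cancel between the two signs.

The matrix $B_1$ is block diagonal. Its $(g,z)$ block is the identity of $T$ times the nonzero number
$$q(z,z'(g))\,\big(v_g^{z'(g)}-v_g^z\big)/(GD).$$
The matrix $B_4$ represents $(\hat v,\hat\rho)\mapsto\mathcal L\hat v-\hat\rho$, where $\mathcal L$ is the generator of $q$ and $\hat v^{z_0}$ is held fixed. It is invertible by irreducibility.

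The determinant is therefore a polynomial in $\lambda_0^2$ with leading coefficient $\det B_1\det B_4\ne0$. Fix a small $\lambda_0>0$ at which it does not vanish.

*Step 3 (reading the phase from a configuration).* Divide the players into groups of sizes $n_g$ with $|n_g-N/G|\le1$. Let $\mathbb P_z$ be the product law under which members of group $g$ have law $p_g^z$. Put $\lambda=e^{-5\theta^2N}$.

Let $\hat z(y)$ be the maximum-likelihood phase, with ties broken in a fixed order. It depends only on the empirical distributions of the groups. The Bhattacharyya bound, the inequality $\sum_s\sqrt{p(s)p'(s)}\le e^{-\|p-p'\|_1^2/8}$ and (S2) give
$$\mathbb P_z(\hat z(Y)\ne z)=O(e^{-\zeta^2N/8})=o(\lambda).\tag{5.3}$$

For a channel $\ell$ of $z$, choose empirical distributions
$$\tau_{\ell g}=p_g^z\,(1+\theta_{\ell g})+O(1/N)$$
with denominator $n_g$. Let $\mathcal T_\ell$ be the set of configurations in which each group $g$ has empirical distribution $\tau_{\ell g}$. Relative entropy is at most the $\chi^2$-divergence, which here is at most $4\theta^2+O(1/N)$. The standard bound for type classes [7, Theorem 11.1.4] gives
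$$\mathbb P_z(\mathcal T_\ell)\ge N^{-O(1)}e^{-4\theta^2N}\gg\lambda.$$
Since $\hat z$ is constant on $\mathcal T_\ell$, (5.3) shows that $\hat z=z$ there for large $N$.

Let cyclic shifts act separately within each group. Every orbit has $\mathbb P_z$-probability at most $N^Ge^{-\nu_0N}=o(\lambda)$. Adding orbits one at a time, we can therefore choose pairwise disjoint unions of orbits $\mathcal B_\ell\subset\mathcal T_\ell$ with
$$\mathbb P_z(\mathcal B_\ell)=\lambda q_\ell(1+o(1)).$$
Define the phase of a configuration by $z(y)=z_\ell$ on $\mathcal B_\ell$, and $z(y)=\hat z(y)$ elsewhere.

*Step 4 (the finite system).* At a configuration with phase $z$, let group $g$ use the next-state law $\tilde p_g^z=p_g^z+\xi_g^z/n_g$. Denote the product law by $\tilde{\mathbb P}_z$. Take $W_i(x)=\lambda^{-1}\hat v_g^{z(x)}$ for $i$ in group $g$, and define
$$\psi_g^z(s)=\tilde{\mathbb E}_z\big[f(s,m_Y)+\lambda^{-1}(\hat v_g^{z(Y)}-\hat v_g^z)\ \big|\ Y_i=s\big].$$
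By cyclic invariance this does not depend on the choice of $i$ in $g$. By Lemma 2.4, the system (2.4) holds at every configuration as soon as, for all $g$ and $z$,
$$\mathrm{pr}\,\psi_g^z-\nabla C(\tilde p_g^z)=0,\qquad\langle\tilde p_g^z,\psi_g^z\rangle-C(\tilde p_g^z)-\hat\rho_g=0.\tag{5.4}$$

We compute the limit of (5.4), uniformly for bounded unknowns. The density $d\tilde{\mathbb P}_z/d\mathbb P_z$ is bounded. On $\mathcal B_\ell$ it is constant and tends to $\exp\sum_g\langle\theta_{\ell g},\xi_g^z\rangle$, because each $\xi_g^z$ sums to zero. Cyclic invariance also gives
$$\tilde{\mathbb P}_z(\mathcal B_\ell\cap\{Y_i=s\})=\tilde{\mathbb P}_z(\mathcal B_\ell)\,\tau_{\ell g}(s).$$
Hence
$$\lambda^{-1}\tilde{\mathbb P}_z(\mathcal B_\ell\mid Y_i=s)\to q_\ell(\xi)\big(1+\theta_{\ell g}(s)\big).$$

Outside the sets $\mathcal B_\ell$ of phase $z$, a change of phase requires $\hat z(Y)\ne z$. By (5.3) this has conditional probability $o(\lambda)$. Together with (2.3), we obtain
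$$\psi_g^z\to f(m^z)+\sum_\ell q_\ell(\xi)(\mathbf 1+\theta_{\ell g})(\hat v_g^{z_\ell}-\hat v_g^z).$$
Since $\nabla C(p_g^z)=\mathrm{pr}(f(m^z)+t_g^z)$, the left-hand sides of (5.4) converge locally uniformly to those of (5.2).

*Step 5 (exact solutions).* Write $\Phi_N$ for the continuous map given by the left-hand sides of (5.4), and $\mathcal J$ for the invertible Jacobian of Step 2. Fix a sufficiently small closed ball around $(0,v,\rho)$. For large $N$, the map $\mathrm{id}-\mathcal J^{-1}\Phi_N$ sends this ball into itself, so $\Phi_N$ has a zero in it by Brouwer's theorem. Shrinking the ball, we obtain exact solutions converging to $(0,v,\rho)$.

Under the resulting equilibria the phase is a Markov chain, with off-diagonal transition probabilities $\lambda(q(z,z')+o(1))$. Its invariant law therefore tends to $\varpi$. Given phase $z$, the next empirical distribution tends in probability to $m^z$. $\square$

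### 5.3 Construction of schemes

**Proposition 5.4.** *Let $\mu$ have finite support in $\Pi^\circ$, and suppose that $\rho_0:=\int U\,d\mu\in(\underline\rho,\overline\rho)$. There are schemes whose payoff is arbitrarily close to $\rho_0$ and whose population law is arbitrarily close to $\mu$ in total variation.*

*Proof.* In this proof $|\cdot|$ is the Euclidean norm on $\mathbb R^J$ and $\mathbf e_j$ is the $j$th coordinate vector.

*Step 1 (plans).* Consider $J\ge4$ teams of equal size. A *plan* is a profile $p\in(\Pi^\circ)^J$. It has average $m$ and payoffs $u_j(p)=\langle p_j,f(m)\rangle-C(p_j)$. A plan may designate one team $j$ as *exempt*, provided that $p_j=\nabla\Lambda(f(m))$ and $u_j(p)\ne\rho_0$.

We claim that, for $J$ large, each unit vector $w\in\mathbb R^J$ has a plan with
$$\langle w,u(p)-\rho_0\mathbf 1\rangle>0,\qquad 1-w_j^2>0\ \text{ for every non-exempt team } j.\tag{5.5}$$
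Choose $m^\pm\in\Pi^\circ$ with $U(m^+)>\rho_0>\Lambda(f(m^-))$. Then also $\Lambda(f(m^+))>\rho_0>U(m^-)$. There are three cases.

- Let $w=\pm \mathbf e_j$. All other teams play $m^\pm$. Team $j$ plays a fixed point of $p\mapsto\nabla\Lambda\big(f(((J-1)m^\pm+p)/J)\big)$ and is exempt. Its payoff is $\Lambda(f(m^\pm))+O(1/J)$, so (5.5) holds for large $J$.
- Let $w$ be any other unit vector with $\sum_jw_j\ne0$. All teams play $m^+$ or $m^-$, according to the sign of the sum.
- Let $\sum_jw_j=0$. Two teams play $m^+\pm d$ for a small nonzero $d\in T$, and the rest play $m^+$. By strict convexity of $C$ the payoffs are not all equal. Assigning the roles so that the payoffs are ordered like the coordinates of $w$ gives (5.5).

By compactness of the sphere, finitely many plans suffice, with both quantities in (5.5) bounded below by a positive constant. Add to them the constant plans $(m,\dots,m)$ for $m$ in the support of $\mu$, with no exempt team.

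*Step 2 (labels).* Fix a small nonzero $e\in T$. Split each team into $n_0$ groups, where $n_0$ is a power of two chosen last. A *label* is a vector $\chi\in\{\pm1\}^{n_0}$ with sum zero. Under plan $p$ and label $\chi$, group $k$ of team $j$ plays $p_j+\chi_ke$, or $p_j$ if the team is exempt. The population average is unchanged.

Let $\bar u_j(p)$ be a group's payoff averaged over the labels $\chi$ and $-\chi$. It depends only on $p$ and $j$. Let $\rho$ be the $\mu$-average of $\bar u_j$ over the constant plans, which does not depend on $j$.

As $e\to0$, we have $\bar u\to u$ and $\rho\to\rho_0$. Fix $e$ so small that all laws lie in $\Pi^\circ$, the payoff $\rho$ is as close to $\rho_0$ as required, and the following hold for some $c_0\in(0,1)$:

- every unit vector $w$ has a plan with $\langle w,\bar u(p)-\rho\mathbf 1\rangle\ge c_0$ and $1-w_j^2\ge c_0$ for all non-exempt $j$;
- the payoff of each exempt team differs from $\rho$.

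Only finitely many taxes are needed, whatever the value of $n_0$. Let $\bar t$ bound their norms. Exempt teams have tax zero.

Distinct phases will carry orthogonal or opposite labels $\chi,\chi'$. Then $\chi-\chi'$ equals $2$ on at least a quarter of the coordinates, and $-2$ on at least a quarter. For every vector $d$, one of $\|d\pm2e\|_1$ is at least $2\|e\|_1$. At least $J-2\ge J/2$ teams are non-exempt in both phases. So (S2) holds with $\zeta^2=\|e\|_1^2/2$.

Fix $\theta$ as in Definition 5.2, and then $R>J\bar t/(c_0\theta)$.

*Step 3 (a random walk of accounts).* For small $h>0$, let $\mathcal W$ be the intersection of the closed unit ball of $\mathbb R^J$ with the lattice $(h^2/\sqrt J)\mathbb Z^J$. Any point of norm at most $1-h^2$ can be rounded to $\mathcal W$ without bias and with error at most $h^2$, using the vertices of its lattice cube.

Attach to each $w\in\mathcal W$ a lottery over plans, a drift $b(w)$ and directions $d_j(w)$, as follows.

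- If $|w|<1/2$, draw a constant plan according to $\mu$. Put $b(w)=0$ and $d_j(w)=\mathbf e_j$.
- If $|w|\ge1/2$, take a plan $p$ for the direction $\hat w=w/|w|$. Put $b(w)=\rho\mathbf 1-\bar u(p)$ and $d_j(w)=\mathbf e_j-\hat w_j\hat w$.

In both cases the mean payoff vector of the lottery is $\bar u(w):=\rho\mathbf 1-b(w)$. For a non-exempt team $j$, the $j$th coordinate of $d_j(w)$ is at least $c_0$. In the second case, $d_j(w)\perp w$ and $\langle w,b(w)\rangle\le-c_0/2$.

From $w$, choose a team $j$ and a sign uniformly, and round the point
$$w+h\big(b(w)\pm Rd_j(w)\big)$$
to $w'\in\mathcal W$. This is possible for small $h$. Indeed, if $|w|\ge1/2$, the squared norm of the point is at most $1-c_0h+O(h^2)\le(1-h^2)^2$. If $|w|<1/2$, its norm is at most $1/2+hR$. We have
$$\mathbb E[w'-w]=h\,b(w),\qquad\mathbb E|w'-w|^2\le C_0h^2,\tag{5.6}$$
with $C_0$ independent of $h$.

*Step 4 (the scheme).* A phase is a triple $z=(w,p,\pm)$, where $p$ is in the support of the lottery at $w$. Choose $n_0$ larger than the number of pairs $(w,p)$. Assign to these pairs distinct nonconstant rows of the Sylvester–Hadamard matrix of order $n_0$. The label of $z$ is its row multiplied by its sign.

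At rate $1/h$, draw $w'$ as in Step 3, then a plan from the lottery at $w'$, and then a fair sign. This defines $q$. For a group $g$ in team $j$, set
$$v_g^z=w_j+h\big(u_g^z-\bar u_j(w)\big).$$
Given $w'$, the new value has mean $w'_j$. So (5.6) gives
$$\sum_{z'}q(z,z')(v_g^{z'}-v_g^z)=b_j(w)-u_g^z+\bar u_j(w)=\rho-u_g^z,$$
which is (S1).

For (S3), suppose first that team $j$ is not exempt. It is selected in Step 3 with probability $1/J$. Jensen's inequality and the bound $|a+x|+|a-x|\ge2|x|$ give
$$a_g^z\ge Rc_0/J>\bar t/\theta.$$
If the team is exempt, then $t_g^z=0$ and $a_g^z\ge|\rho-u_g^z|>0$. Restricting to a closed communicating class of $q$ yields a scheme.

*Step 5 (the population law).* Under the invariant law $\varpi$, (5.6) gives
$$0=\mathbb E\big[|w'|^2-|w|^2\big]\le-c_0h\,\varpi(|w|\ge1/2)+C_0h^2.$$
Hence $\varpi(|w|\ge1/2)\le C_0h/c_0$. Given any $w$ with $|w|<1/2$, the population $m^z$ has law $\mu$. Taking $h$ small completes the proof. $\square$

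### 5.4 Proof of Theorem 5.1(2)

We have $\min U\le\underline\rho<\overline\rho=\max U$. After mixing $\mu$ with a small mass at a maximizer or a minimizer of $U$, its welfare lies strictly between $\underline\rho$ and $\overline\rho$. By continuity of $U$, the measure $\mu$ is therefore a weak limit of measures as in Proposition 5.4.

Propositions 5.4 and 5.3 give, for each $k$, equilibria for all $N\ge N_k$ whose population law and payoffs are within $1/k$ of $\mu$ and $\int U\,d\mu$, in a fixed metric for weak convergence. Take $N_k$ increasing and use the $k$th family for $N_k\le N<N_{k+1}$. The last assertion of the theorem follows because $\int U\,d\mu$ can take any value in $[\underline\rho,\overline\rho]$. $\square$

## 6. A Routing Example

Consider the routing game of [2], with its kernel replaced by a memoryless one. The stable and cheap routes give a good connection with probabilities $0.85$ and $0.78$, and cost $0.5$ and $0.2$. The state reward is $\mathbf 1_{\{s=\text{good}\}}-0.4\,m(\text{bad})$, and $\delta=2$.

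The hypotheses of [2] hold with $K=0.07$, $\varepsilon=0.93$ and $\delta^\star<0.1$. In the mean-field equilibrium, a share $a^*=(1+e^{0.115})^{-1}\approx0.471$ of the users takes the stable route. The game lies in $\mathcal M(0.07,0.2)$, so by Theorem 4.1 its population-feedback equilibria converge to this outcome.

If a share $a$ takes the stable route, then
$$U-\underline\rho=0.028\,a-2\,\mathrm{kl}(a\|a^*).$$
This is positive on $[0.42,0.53]$. By Theorem 5.1, the population distribution generated by any share in this interval is a limit of exact Markov equilibria of the same game.

## 7. Conclusion

Contraction of the mean-field operator does not by itself identify the large-population limit under the average-reward criterion. Symmetry, full support and a higher temperature do identify it, and they make the finite equilibrium unique for every $N$. Without symmetry, the players of a memoryless game can store a system of rewards and punishments in their current states. Individual rationality is then the only restriction on the limit.

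Two questions remain open. We do not know the optimal dependence on $\nu_0$ in Theorem 3.1. We also have not extended Theorem 5.1 to kernels that depend on the state or the population. In that setting the exponential rates of the rare events in Proposition 5.3 vary with the current configuration, and the reduction to a finite system no longer applies.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.3

Fix the policies of the other players. Player $i$ faces an entropy-regularized Markov decision process on $S^N$ whose kernel dominates $\nu^{\otimes N}$. By [2, Corollary 3.6], the first equation in (2.2) has a solution, with $\rho_i$ unique and $V_i$ unique up to a constant.

For any action distribution $\pi$,
$$\langle\pi,Q_i(x,\cdot)\rangle+\delta H(\pi)=\rho_i+V_i(x)-\delta\,\mathrm{KL}\big(\pi\,\|\,\sigma(Q_i(x,\cdot))\big).$$
Summing along a trajectory shows that no strategy earns more than $\rho_i$. A Markov policy earns $\rho_i$ minus $\delta$ times the stationary mean of the last divergence. Its invariant law has full support, so it is optimal exactly when it equals the softmax everywhere.

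In a symmetric profile, player 1's problem is invariant under permutations of the other players. Such a permutation changes $V_1$ by a constant, which is zero because constant configurations are fixed. So $V_1(x)=V(x_1,m_x)$, and $V(x_i,m_x)$ solves the equation of player $i$. $\square$

### A.2 Proof of Lemma 2.4

Strict concavity of $H$ makes $C$ strictly convex. Compactness makes it lower semicontinuous, and a finite lower semicontinuous convex function on a polytope is continuous. The formula for $\Lambda$ and its maximizer follow from the Gibbs variational principle [8, Proposition 1.4.2]. The maximizer lies in $\Pi^\circ$ because the softmax has full support.

Adding a vector orthogonal to $T$ shifts all $\langle P_a,\psi\rangle$ equally, so it leaves $\nabla\Lambda$ unchanged. On $T$, the Hessian of $\Lambda$ is $\delta^{-1}$ times the covariance of $P_a$ under the softmax, and is positive definite.

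For $p\in\Pi^\circ$, the function $\Lambda(\psi)-\langle p,\psi\rangle$ is coercive on $T$, since $\max_a\langle P_a-p,\psi\rangle>0$ for nonzero $\psi\in T$. Call its unique minimizer $\nabla C(p)$. There $\nabla\Lambda-p$ lies in $T\cap T^\perp$ and so vanishes. Continuity follows from the inverse function theorem. $\square$
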